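\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Tight exponents for the intra-order constraints on integrated information}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Integrated information theory assigns to each subset of units in a system, called a mechanism, a measure $\varphi$ of its causal irreducibility. Zaeemzadeh and Tononi showed that a mechanism of $K$ out of $N$ binary units has $\varphi\le KN$ and that, in a special class of systems, overlapping mechanisms of the same size keep each other below their maximum. We determine the strength of these \emph{intra-order constraints} for arbitrary systems of conditionally independent binary units. Up to a factor $N^{o(1)}$, the largest possible average of $\varphi$ over the mechanisms of size $K\ge2$ is $(K/N)^{1/4}$ for $K\le N^{1/3}$, it is $K/\sqrt N$ for $N^{1/3}\le K\le\sqrt N$, and it is $KN/(N-K+1)$ for $K\ge\sqrt{2N\ln N}$. In the short remaining range it rises from $N^{o(1)}$ to $N^{1/2+o(1)}$, and we find its exponent in closed form. The upper bounds hold in every state. Each matching system is built for one size $K$ and one state, and is not required to be a complex.

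\section*{Author summary}
A system has many more mechanisms than units, so its mechanisms must share the units through which they act. We ask how much integrated information this leaves for an average mechanism of a given size in a large system of binary units. Mechanisms with at least two units, but well below $\sqrt N$ of them, are almost reducible on average, however the system is wired. Once the size passes $\sqrt{2N\ln N}$, a suitable wiring gives them integrated information roughly proportional to their size, or more. We prove upper and lower bounds whose exponents agree at every size, including the sizes at which this change takes place.

\section{Introduction}
\label{sec:intro}
Integrated information theory (IIT) describes a system by the causes and effects that its subsets of units specify \cite{IIT4}. Each subset, or \emph{mechanism}, receives a value $\varphi$ that measures what is lost when it is cut into parts \cite{Barbosa}. Exact evaluation is possible only for very small systems, so statements about large ones have to rest on bounds.

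Zaeemzadeh and Tononi \cite{ZT} began the study of such bounds. For binary units, they proved that a mechanism $M$ has integrated information at most $|M||Z|$ over a purview $Z$. A mechanism of size, or \emph{order}, $K$ in a system of $N$ units therefore has $\varphi\le KN$. They also identified two obstacles to reaching such values for many mechanisms at once. Inter-order constraints act between nested mechanisms, and intra-order constraints act between overlapping mechanisms of equal size. Their Theorem~3 concerns the second kind. It says that if $1<K<N$ and every mechanism of order $K$ fixes its own next state with certainty, then none of them attains $K^2$ over itself. They evaluated the shortfall numerically in that class of systems and left open how far the resulting bound extends. They also asked for bounds on sums of $\varphi$ over subsets of the mechanisms. We know of no published bound at a fixed order that holds for all systems and improves the order of magnitude $KN$.

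Most other work on large systems concerns the system as a whole. Tegmark \cite{Tegmark} proposed error-correcting codes as highly integrated systems, and Aguilera and Di Paolo \cite{Aguilera} studied integration near critical points of Ising models. Both use measures that predate the present formalism. Within that formalism, Mayeux \cite{Mayeux} recently proved that certain cycles of XOR gates are complexes whose total integrated information $\Phi$ is $2^{\Omega(N^2)}$. That proof uses quadratically many irreducible mechanisms and does not address the largest possible values of $\varphi$.

Here we determine, up to a factor $N^{o(1)}$, the largest sum of $\varphi$ over all mechanisms of order $K$, for every $K$. As in \cite{ZT}, the maximum is taken over all systems of conditionally independent binary units, whether or not they satisfy the exclusion postulate.

\subsection{Outline}
The main result is Theorem~\ref{thm:main}. It has four regimes, with a sharp transition at orders proportional to $\sqrt{N\ln N}$.
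\begin{itemize}
\item Section~\ref{sec:upper} gives the definitions, the main result, and three upper bounds that together cover all orders.
\item Section~\ref{sec:lower} describes systems that match these bounds, taking both causes and effects into account.
\item Section~\ref{sec:compare} shows that the systems in Theorem~3 of \cite{ZT}, evaluated over $Z=M$, fall exponentially short of the optimum when $2\le K\le N/2$.
\end{itemize}
Section~\ref{sec:discussion} discusses limitations and open problems. The proofs are in Appendix~\ref{app:proofs}.

\section{Upper bounds for mechanisms of a given order}
\label{sec:upper}
We use the definitions of \cite{IIT4,Barbosa,ZT}. A system consists of binary units $S=\{1,\dots,N\}$ that update independently given the previous state $x\in\{0,1\}^N$. Unit $i$ takes the value $z$ with probability $p_{i,z}(x)$. After relabeling values, the current state is all ones, so we identify a mechanism with a nonempty set $M\subseteq S$. Causal marginalization is written
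$$
g[A]=\E\bigl(g(x)\mid x_j=1\text{ for all }j\in A\bigr),\qquad x\text{ uniform on }\{0,1\}^N .
$$
We write $A+j$ and $A-j$ for adding and removing one unit, and $y_+=\max\{y,0\}$.

For a nonempty effect purview $Z\subseteq S$ in state $z$, put $p_i=p_{i,z_i}$. The \emph{selectivity} is $\pi=\prod_{i\in Z}p_i[M]$. The \emph{maximal effect state} maximizes $\pi\log_2(\pi/\bar\pi)$, where $\bar\pi$ is the average of the same product over all $2^{|M|}$ states of $M$. A \emph{partition} $\theta$ distributes the mechanism units and the purview units among parts. It is valid if no part contains all of $M$ together with a purview unit. Let $M_i$ be the set of mechanism units in the part of purview unit $i$. The number of severed connections and the \emph{loss} are
\begin{equation}
\label{eq:loss}
\NN(\theta)=\sum_{i\in Z}|M\setminus M_i|,\qquad
\ell(\theta)=\sum_{i\in Z}\log_2\frac{p_i[M]}{p_i[M_i]} .
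\end{equation}
At the maximal state, a \emph{minimum information partition} (MIP) is a valid partition $\theta'$ minimizing $\ell(\theta)_+/\NN(\theta)$. Then $\varphi_e(M,Z)=\pi\,\ell(\theta')_+$ and $\varphi_e(M)=\max_Z\varphi_e(M,Z)$.

For a cause purview $Z$ in state $z$, put $\lambda(z)=\prod_{i\in M}\E(p_{i,1}(x)\mid x_Z=z)$, and let $\bar\lambda$ be its average over $z$. The selectivity is $\lambda(z)/\sum_{z'}\lambda(z')$, and the maximal cause state maximizes the selectivity times $\log_2(\lambda(z)/\bar\lambda)$. The loss is $\log_2(\lambda(z)/\lambda^\theta(z))$, where $\lambda^\theta$ conditions each $i\in M$ only on the purview units in its own part. With these replacements, $\varphi_c(M)$ is defined like $\varphi_e(M)$. Finally, $\varphi(M)=\min\{\varphi_c(M),\varphi_e(M)\}$. Our results hold for every way of breaking ties among states and partitions.

The quantity we study is
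$$
\bar\varphi(N,K)=\sup\ \binom NK^{-1}\sum_{|M|=K}\varphi(M),
$$
with the supremum over all systems of $N$ units. Throughout, $L=\ln N$, $N$ is sufficiently large, and $\Ot$ hides constants and fixed powers of $L$. An expression such as $\E\,\varphi_e(M)$ refers to a uniformly random mechanism of order $K$.

To describe the transition, define for $0\le\beta\le\frac12$
\begin{equation}
\label{eq:uv}
u=1-\sqrt{1-2\beta},\qquad v=\sqrt2-\sqrt{2-2\beta}.
\end{equation}
These satisfy $v\le u\le3v$, and $u+v$ increases from $0$ to $\sqrt2$. Solving $u+v=t$ gives
\begin{equation}
\label{eq:beta}
\beta(t)=\frac12-\frac18\left(1+\sqrt2-t-\frac1{1+\sqrt2-t}\right)^2,\qquad 0\le t\le\sqrt2 .
\end{equation}

\begin{Theorem}
\label{thm:main}
For systems of conditionally independent binary units, $\bar\varphi(N,K)=N^{o(1)}\,\Psi(N,K)$ as $N\to\infty$, uniformly over $2\le K\le N$, where
$$
\Psi(N,K)=
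\begin{cases}
(K/N)^{1/4}, & 2\le K\le N^{1/3},\\[2pt]
K/\sqrt N, & N^{1/3}<K\le\sqrt N,\\[2pt]
N^{\beta(t)}\ \text{ with } t=K/\sqrt{N\ln N}, & \sqrt N<K\le\sqrt{2N\ln N},\\[2pt]
KN/(N-K+1), & \sqrt{2N\ln N}<K\le N .
\end{cases}
$$
In addition, $1\le\bar\varphi(N,1)\le2$.
\end{Theorem}

In particular, the bound $KN$ can be met on average, up to a factor $N^{o(1)}$, only when $N-K\le N^{o(1)}$. The constant in the threshold $\sqrt{2N\ln N}$ is exact, because $\beta(t)<\frac12$ for $t<\sqrt2$.

All three upper bounds concern $\varphi_e$ and start from the same observation. A MIP severs at most $|M||Z|$ connections, so every valid partition $\theta$ gives
\begin{equation}
\label{eq:test}
\varphi_e(M,Z)\le\frac{|M||Z|}{\NN(\theta)}\,\pi\,\ell(\theta)_+ .
\end{equation}
Each range of orders calls for a different $\theta$.

\subsection{Large mechanisms}
For large $K$, we cut one mechanism unit away from the whole purview. A binary unit cannot be strongly correlated with many independent inputs, and this limits the average loss.

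\begin{Theorem}
\label{thm:large}
In every system and for every $1\le K\le N$, we have $\E\,\varphi_e(M)\le 2KN/(N-K+1)$.
\end{Theorem}

\subsection{The transition}
For smaller $K$, we split the mechanism into two large pieces. Let $f(x)$ be the probability that a purview unit misses its specified value. The useful scale for this error probability is
$$
s(A)=\sqrt{2\ln(1/f[A])},
$$
which is roughly the number of standard deviations at which a Gaussian tail equals $f[A]$. Fixing $b$ further random units typically raises $s$ by no more than about $b/\sqrt N$. There are exceptions, for example when one of these units is an input that the purview unit copies. The next lemma shows that exceptions in both pieces are about as rare as if they were independent.

\begin{Lemma}
\label{lem:shift}
Let $f$ take values in $[N^{-4},\frac13]$. Let $A,B$ be uniformly random disjoint sets of sizes $a,b\ge1$, where $K=a+b\le\sqrt{2NL}$. Define the events
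$$
E_A=\{s(A\cup B)-s(A)>b/\sqrt N+4\},\qquad
E_B=\{s(A\cup B)-s(B)>a/\sqrt N+4\}.
$$
Then $\Prob(E_A)=\Ot(K/N)$ and $\Prob(E_A\cap E_B)=\Ot(K^2/N^2)$.
\end{Lemma}

On average, then, only $\Ot(K^2/N)$ units of the whole system are exceptional for both pieces. Every other unit can be assigned to a piece on which its error probability stays under control.

\begin{Theorem}
\label{thm:window}
The following hold in every system.
\begin{enumerate}[label=(\alph*)]
\item If $\sqrt N\le K\le\sqrt{2NL}$ and $t=K/\sqrt{NL}$, then $\E\,\varphi_e(M)\le N^{\beta(t)+o(1)}$.
\item If $2\le K\le\sqrt N$ and $\mathcal M$ is any family of mechanisms of order $K$, then
$$
\E\bigl(\varphi_e(M)\,\mathbf 1\{M\in\mathcal M\}\bigr)\le N^{o(1)}\bigl(\Prob(M\in\mathcal M)+K^2/N\bigr).
$$
\end{enumerate}
\end{Theorem}

\subsection{Small mechanisms}
A unit can respond with relative strength $\eta$ to only about $\eta^{-2}$ inputs. A random mechanism therefore contains about $K^2/(N\eta^4)$ pairs of inputs, at most, to which some unit responds that strongly. When $\eta$ is well above $(K/N)^{1/4}$, most members of the mechanism belong to no such pair. One of them can then be detached cheaply, together with the purview units that depend mainly on it. Making this argument precise, with interactions of all degrees included, gives the last bound.

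\begin{Theorem}
\label{thm:small}
In every system and for $2\le K\le\sqrt N$,
$$
\E\,\varphi_e(M)\le N^{o(1)}\max\bigl\{(K/N)^{1/4},\,K/\sqrt N\bigr\}.
$$
\end{Theorem}

\section{Lower bounds for mechanisms of a given order}
\label{sec:lower}
For a lower bound, it suffices to exhibit one cause purview and one effect purview. The difficulty is that the MIP is selected by its normalized loss, while $\varphi$ reports its unnormalized loss. We usually give one reference partition and show that every partition with a small loss has a larger normalized loss than the reference. Mayeux \cite{Mayeux} uses this kind of comparison, and the analogue of Eq~\eqref{eq:test}, for system partitions.

Four of our five constructions share a device for the cause side. Reserve two units $h_1,h_2$, called the \emph{drivers}. Give each unit $i$ a function $q_i$ with values in $[0,1]$ that ignores the drivers and is not identically zero. Units whose function we do not specify have $q_i=1$. Mark every third unit, and set
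\begin{equation}
\label{eq:driven}
p_{i,1}(x)=
\begin{cases}
q_i(x)\,x_{h_1}x_{h_2}, & i\text{ marked},\\
q_i(x)\,x_{h_1}/2, & i\text{ unmarked}.
\end{cases}
\end{equation}

\begin{Lemma}
\label{lem:driver}
The system \eqref{eq:driven} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every mechanism has $\varphi_c(M)\ge1$. If $M$ contains $k$ marked units and $1\le k<|M|/2$, then $\varphi_c(M)\ge k$.
\item Suppose $M$ avoids the drivers and $\sum_{i\in Z}q_i[M]\le2$. Suppose the functions $\E(q_i\mid x_M)$, $i\in Z$, are nonincreasing and not all constant. Then the unique maximal effect state of $Z$ is all zeros, its selectivity is at least $\frac12$, and every partition satisfies
$$
\tfrac13\cost(\theta)\le\ell(\theta)\le\tfrac12\cost(\theta),\qquad
\cost(\theta)=\sum_{i\in Z}\bigl(q_i[M_i]-q_i[M]\bigr).
$$
\end{enumerate}
\end{Lemma}

The next lemma forces the MIP through a prescribed bottleneck. It views a mechanism and a purview as a bipartite graph between inputs $X$ and outputs $Y$. The mechanism is $X$ on the effect side and $Y$ on the cause side. We write $\cut(\theta)$ for the number of edges whose ends lie in different parts.

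\begin{Lemma}
\label{lem:hubs}
Let $X=X_1\sqcup X_2$ and $Y=Y_1\sqcup Y_2\sqcup Y_3$, and let $H_1\subseteq X_1$ and $H_2\subseteq X_2$ have size $d\ge1$. Assume:
\begin{enumerate}[label=(\roman*)]
\item For $g=1,2$, each output in $Y_g$ is adjacent to all of $H_g$ and to at most $d$ other inputs, all in $X_g$. Each output in $Y_3$ is adjacent exactly to $H_1\cup H_2$.
\item Every input has degree at least $d/6$.
\item $|Y|\le2|X|$, both $|Y_1|$ and $|Y_2|$ are at least $|Y|/6$, and $1\le|Y_3|\le|Y|/1000$.
\item For some $w>0$, every partition satisfies $w\cut(\theta)\le\ell(\theta)\le3w\cut(\theta)$.
\end{enumerate}
Then every MIP has $\cut(\theta)\ge d|Y_3|/4$.
\end{Lemma}

\begin{Theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $N$ large and $K$ in any one of the ranges below, some system of $N$ units, depending on $K$, has $\varphi(M)$ at least the stated value for at least the stated fraction of its mechanisms of order $K$. In (c), $\tau\in(0,\sqrt2)$ is any fixed number.
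\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|l|}
\hline
 & Order & Value & Fraction\\ \hline
(a) & $2\le K\le N^{1/3}$ & $c\,(K/N)^{1/4}$ & $c$\\
(b) & $2\le K\le N/2$ & $c\min\{1,K/\sqrt N\}$ & $c$\\
(c) & $\tau\sqrt{NL}\le K\le L\sqrt N$ & $N^{\beta(\tau)-o(1)}$ & $1-o(1)$\\
(d) & $L\sqrt N\le K\le N-N/L^3$ & $cK$ & $c\,(1-K/N)^2$\\
(e) & $N-N/L^3\le K\le N$ & $cN^2/(N-K+1)$ & $1/2$\\ \hline
\end{tabular}
\end{center}
\end{Theorem}

The architectures differ from range to range. In (a), each purview unit reads the majorities of two blocks of inputs. In (b), a single purview unit responds weakly to the total activity. In (d), each unit combines its own state with thresholds on the total activity, which modifies the threshold construction of \cite{ZT}. In (e), the units are AND gates with many inputs.

Construction (c) explains Eq~\eqref{eq:uv}. Its purview has about $\sqrt N$ units tied to individual members of the mechanism, each with error probability about $N^{-1/2}$. It also has about $N$ units that only measure total activity, each with error probability about $N^{-1}$. The total error of the first group reaches $N^\beta$ when $u\sqrt{NL}$ inputs are cut. That of the second reaches $N^\beta$ when $v\sqrt{NL}$ inputs are cut. The best split into two pieces balances these losses, which gives $u+v=t$.

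\section{Comparison with the high selectivity construction}
\label{sec:compare}
The numerical bound of \cite{ZT}, called Bound~III there, is assembled order by order from systems in which all mechanisms of order $K$ have selectivity exactly $1$ over themselves. In large systems, this requirement is very costly.

\begin{Proposition}
\label{prop:certain}
Let $2\le K\le N/2$, and suppose every mechanism $M$ of order $K$ has selectivity $1$ over the effect purview $Z=M$. Then each of them has $\varphi_e(M,M)=O(Ke^{-N/32})$.
\end{Proposition}

The proof of Theorem~\ref{thm:lower}(d) uses the same purview $Z=M$, with selectivity $1-o(1)$. For $L\sqrt N\le K\le N/2$, it gives $\varphi_e(M,M)\ge cK$ for a constant fraction of the mechanisms. The terms of Bound~III at these orders are therefore exponentially smaller than what is achievable.

\section{Discussion and future directions}
\label{sec:discussion}
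Theorem~\ref{thm:main} shows that intra-order constraints are strong in every large system of binary units. The best average is of constant size for single units and drops to $N^{-1/4+o(1)}$ for pairs. It stays polynomially small up to order $N^{1/2-\varepsilon}$, for any fixed $\varepsilon>0$. It then gains a factor $N^{1/2+o(1)}$ between orders $\sqrt N$ and $\sqrt{2N\ln N}$. In a large system, the average over small mechanisms can therefore say little about what is possible for larger ones.

The results have several limitations. They are asymptotic, and the factors $N^{o(1)}$ can dominate at sizes where exact computation is feasible. Our bounds match up to a constant factor for $L\sqrt N\le K\le(1-\varepsilon)N$ and for $K\ge N-N/L^3$, but for the other orders $K\ge2$ we determine only the exponent. The constructions are analyzed in one state. We have not shown that they are complexes, and we have not applied the requirement in \cite{IIT4} that distinctions be congruent with the cause-effect state of the system. Adding either requirement leaves the upper bounds valid.

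The main question left open concerns inter-order constraints. We optimize each order with a separate system, and we do not know whether one system can attain $N^{-o(1)}\Psi(N,K)$ for all $K$ at once. It would also be useful to know whether the exponents change when the average over mechanisms of order $K$ is replaced by the minimum.

\section*{Supporting information}
\paragraph*{Appendix~\ref{app:proofs}.} \textbf{Proofs.}

\appendix
\section{Proofs}
\label{app:proofs}
Write $\sigma_j=2x_j-1$ and $\hat g(T)=\E\bigl(g\prod_{j\in T}\sigma_j\bigr)$, so that $g[A]=\sum_{T\subseteq A}\hat g(T)$.

\subsection{Large mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
For $j\in M$, let $\theta_j$ have parts $(M-j,Z)$ and $(\{j\},\varnothing)$. It is valid and severs $|Z|$ connections. By Eq~\eqref{eq:test},
$$
\varphi_e(M,Z)\le K\min_{j\in M}\pi\,\ell(\theta_j)_+\le\sum_{j\in M}\pi\,\ell(\theta_j)_+ .
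$$
Let $D(M,j)$ be the Kullback--Leibler divergence, in bits, of the product distribution $\prod_{i\in S}p_{i,z_i}[M]$ from $\prod_{i\in S}p_{i,z_i}[M-j]$. Data processing, applied to the event that $Z$ is in state $z$, gives
$$
D(M,j)\ge\pi\,\ell(\theta_j)+(1-\pi)\log_2(1-\pi)\ge\pi\,\ell(\theta_j)-\frac{\log_2e}{e}.
$$
Hence $\varphi_e(M)\le\sum_{j\in M}\bigl(D(M,j)+(\log_2e)/e\bigr)$.

Fix a set $A$ of size $K-1$ and a unit $i$, and put $g=p_{i,1}$. Since $g[A+j]-g[A]=(g\sigma_j)[A]$, Bessel's inequality gives
$$
\sum_{j\notin A}(g[A+j]-g[A])^2\le g[A](1-g[A]).
$$
The divergence of Bernoulli$(p)$ from Bernoulli$(q)$ is at most $(\log_2e)(p-q)^2/(q(1-q))$. Thus unit $i$ contributes at most $\log_2e$ to $\sum_{j\notin A}D(A+j,j)$. If $g[A]\in\{0,1\}$, it contributes nothing. Summing over $i$ and $A$,
$$
\sum_{|M|=K}\varphi_e(M)\le\binom N{K-1}N\Bigl(1+\frac1e\Bigr)\log_2e\le2N\binom N{K-1}=\frac{2KN}{N-K+1}\binom NK.\qedhere
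$$
\end{proof}

\subsection{The transition}
\label{app:window}
Let $f$ take values in $[N^{-4},\frac13]$. For $C\subseteq S$, let $f^C$ be the function obtained by setting the inputs in $C$ to one, and put
$$
m_C(T)=\widehat{f^C}(T)/f[C].
$$
Then $|m_C(T)|\le1$, and $m_C(T)=0$ if $T$ meets $C$. For $A\supseteq C$,
\begin{equation}
\label{eq:expand}
f[A]=f[C]\sum_{T\subseteq A\setminus C}m_C(T).
\end{equation}
We use two standard inequalities:
\begin{equation}
\label{eq:levels}
\sum_jm_C(\{j\})^2\le s(C)^2,\qquad\qquad
\sum_{|T|=k}m_C(T)^2\le e^8L^k\quad(k\ge1).
\end{equation}
The first is Chang's inequality. Its entropic proof \cite{IMR} applies to $[0,1]$-valued functions: the density $f^C/f[C]$ has relative entropy at most $\ln(1/f[C])$ from the uniform distribution, and by superadditivity and Pinsker's inequality it has relative entropy at least $\frac12\sum_jm_C(\{j\})^2$. The second follows from Bonami's hypercontractive inequality \cite[Ch.~9]{ODonnell},
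$$
\sum_T\rho^{|T|}\hat g(T)^2\le\|g\|_{1+\rho}^2\qquad(0\le\rho\le1).
$$
For $g=f^C$ and $\rho=1/L$, the right side is at most $f[C]^{2-2/(L+1)}\le e^8f[C]^2$.

We apply these inequalities while fixing coordinates one at a time. Eldan and Gross \cite{EG} use level-1 and level-2 inequalities in a similar way along a different random process.

\begin{Lemma}
\label{lem:local}
Let $W\subseteq S\setminus C$ have size $n$, and let $j,j'$ be uniformly random distinct elements of $W$. Put
$$
\nabla_j=s(C+j)-s(C),\qquad \nabla_{jj'}=s(C+j+j')-s(C+j)-s(C+j')+s(C).
$$
Then $\E\nabla_j\le n^{-1/2}+\Ot(1/n)$, $\E\nabla_j^2=\Ot(1/n)$ and, for $n\ge2$, $\E\nabla_{jj'}^2=\Ot(1/n^2)$.
\end{Lemma}

\begin{proof}
Abbreviate $m_j=m_C(\{j\})$ and $m_{jj'}=m_C(\{j,j'\})$. Let $h(y)=\sqrt{s(C)^2-2\ln(1+y)}$. By Eq~\eqref{eq:expand},
$$
s(C+j)=h(m_j),\qquad s(C+j+j')=h(m_j+m_{j'}+m_{jj'}).
$$
Since $s(C)^2\ge2\ln3$, the first two derivatives of $h$ are bounded by an absolute constant on $[-\frac12,\frac12]$. Also $h'(0)=-1/s(C)$, and all values of $s$ lie in $[1,\sqrt{8L}]$. Hence
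$$
\nabla_j=-m_j/s(C)+O(\sqrt L\,m_j^2),
$$
by Taylor's theorem if $|m_j|\le\frac12$ and trivially otherwise. Eq~\eqref{eq:levels} gives $\E|m_j|\le s(C)/\sqrt n$ and $\E m_j^2\le8L/n$. The first two claims follow.

If $|m_j|,|m_{j'}|\le\frac16$, then $\nabla_{jj'}=O(|m_jm_{j'}|+\sqrt L\,|m_{jj'}|)$. This again follows from Taylor's theorem if $|m_{jj'}|\le\frac16$ and is trivial otherwise. By Eq~\eqref{eq:levels}, such pairs contribute $\Ot(1/n^2)$ to $\E\nabla_{jj'}^2$.

The event $|m_j|>\frac16$ has probability $\Ot(1/n)$. Given $j$, the quantity $\nabla_{jj'}$ is a difference of two first differences in $j'$, taken at $C+j$ and at $C$. By the second claim, its conditional second moment is $\Ot(1/n)$. This event therefore contributes $\Ot(1/n^2)$, and so does the event $|m_{j'}|>\frac16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
\textbf{Step 1.} Fix $A$ and a forbidden set of at most $K$ other units. Draw $B$ from the remaining units, one element at a time. By Lemma~\ref{lem:local}, the conditional means of the increments of $s$ sum to at most
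$$
b(N-2K)^{-1/2}+\Ot(K/N)=b/\sqrt N+o(1).
$$
The centered increments form a martingale of variance $\Ot(K/N)$. Chebyshev's inequality gives
\begin{equation}
\label{eq:oneside}
\Prob\bigl(s(A\cup B)-s(A)>b/\sqrt N+2\bigr)=\Ot(K/N),
\end{equation}
uniformly in $A$ and in the forbidden set. The same holds with the roles of $A$ and $B$ exchanged. In particular, $\Prob(E_A)=\Ot(K/N)$.

\textbf{Step 2.} Take uniformly random disjoint sets $A,A',B,B'$ of sizes $a,a,b,b$. Define
$$
\Delta_1=s(A'\cup B)-s(A'\cup B'),\qquad \Delta_2=s(A\cup B)-s(A\cup B')-\Delta_1 .
$$
To generate the four sets, choose $K$ random disjoint ordered pairs of units. Let independent fair signs $\xi\in\{\pm1\}^a$ and $\zeta\in\{\pm1\}^b$ decide which member of each pair goes to the unprimed set. For fixed pairs, write $F(\xi,\zeta)=s(A\cup B)$.

Then $\Delta_1$ is twice the part of $F$ that is odd in $\zeta$, evaluated at $(-\xi,\zeta)$. Likewise, $\Delta_2$ is four times the part that is odd in both $\xi$ and $\zeta$. Let $\partial$ denote half the difference between the two values of a sign. Parseval's identity gives
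$$
\E\Delta_1^2\le4\sum_l\E(\partial_{\zeta_l}F)^2,\qquad
\E\Delta_2^2\le16\sum_{k,l}\E(\partial_{\xi_k}\partial_{\zeta_l}F)^2 .
$$
For each derivative, let $C$ be the set of units selected by the other signs. Then $2\partial_{\zeta_l}F$ is a signed sum of two terms $\nabla_j$, and $4\partial_{\xi_k}\partial_{\zeta_l}F$ is a signed sum of four terms $\nabla_{jj'}$. When we also average over the pairs, the indices of each term are uniform outside $C$, given $C$. Lemma~\ref{lem:local} yields
\begin{equation}
\label{eq:deltas}
\E\Delta_1^2=\Ot(K/N),\qquad\E\Delta_2^2=\Ot(K^2/N^2).
\end{equation}

\textbf{Step 3.} We have $s(A\cup B)-s(A)=\bigl(s(A\cup B')-s(A)\bigr)+\Delta_1+\Delta_2$. So $E_A$ implies one of
$$
G_1=\{s(A\cup B')-s(A)>b/\sqrt N+2\},\qquad G_2=\{\Delta_1>1\},\qquad G_3=\{\Delta_2>1\}.
$$
The event $G_1$ has probability $\Ot(K/N)$ and depends only on $(A,B')$. Given these sets, $E_A$ has probability $\Ot(K/N)$, by Eq~\eqref{eq:oneside} with $B'$ forbidden.

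The event $G_2$ has probability $\Ot(K/N)$ by Eq~\eqref{eq:deltas} and depends only on $(A',B,B')$. Given these sets, $E_B$ has probability $\Ot(K/N)$, by Step~1 with $A'\cup B'$ forbidden. Finally, Eq~\eqref{eq:deltas} gives $\Prob(G_3)=\Ot(K^2/N^2)$. Therefore
$$
\Prob(E_A\cap E_B)\le\Prob(G_1\cap E_A)+\Prob(G_2\cap E_B)+\Prob(G_3)=\Ot(K^2/N^2).\qedhere
$$
\end{proof}

For a given system, let $\mathcal F$ be the list of the $2N$ functions
$$
f_{i,z}=\tfrac16\,(1-p_{i,z}+N^{-3}).
$$
They take values in $[N^{-4},\frac13]$. For a purview in state $z$, write $f_i=f_{i,z_i}$. Marginalizing one unit reduces a probability by at most a factor $2$, so $\ell(\theta)\le\NN(\theta)\le N^2$ \cite[Lemma~2]{ZT}. A purview with $\pi<N^{-3}$ thus has $\varphi_e(M,Z)\le1/N$, which is below all the bounds that follow. We may therefore assume $\pi\ge N^{-3}$. Then $\sum_{i\in Z}(1-p_i[M])\le3L$, and so
\begin{equation}
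\label{eq:budget}
\sum_{i\in Z}f_i[M]\le L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
In case (a), take $\beta=\beta(t)$ and $u,v$ as in Eq~\eqref{eq:uv}, and let $b$ be an integer nearest to $v\sqrt{NL}$. In case (b), take $b=\lfloor K/2\rfloor$. Put $a=K-b$. In both cases $\min\{a,b\}\ge K/5$. Generate $M$ as $A\cup B$, with $A,B$ as in Lemma~\ref{lem:shift}.

\textbf{Step 1: removing the logarithms.} Fix $A$ and a function $p=p_{i,z}$. Put $\Lambda=\E_B\prod_{j\in B}(1+\sigma_j)$, so that $\E_B\,p[M]=(p\Lambda)[A]$. If $\tilde B$ is an independent copy of $B$ given $A$, then
$$
(\Lambda^2)[A]=\E\,2^{|B\cap\tilde B|}\le\Bigl(1+\frac b{N-a}\Bigr)^b\le N^4 .
$$
By Cauchy--Schwarz, $\E_B\,p[M]\le N^2\sqrt{p[A]}$. So if $p[A]<N^{-24}$, the conditional probability that $p[M]\ge N^{-3}$ is at most $N^{-7}$. The same holds with $A$ and $B$ exchanged.

Outside an event of probability $4N^{-6}$, every purview with $\pi\ge N^{-3}$ therefore has $p_i[A],p_i[B]\ge N^{-24}$ for all its units. The excluded event contributes at most $4N^{-4}$ to $\E\,\varphi_e(M)$, and we ignore it.

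For $p\ge p'>0$, we have $p\ln(p/p')\le(p-p')(1+\ln(p/p'))$. Consider any partition with two parts whose mechanism sets are $A$ and $B$. It has $\NN(\theta)\ge K|Z|/5$. Since $\pi\le p_i[M]$, Eq~\eqref{eq:test} gives
\begin{equation}
\label{eq:linear}
\varphi_e(M,Z)\le O(L)\sum_{i\in Z}f_i[M_i].
\end{equation}

\textbf{Step 2: choosing the partition.} Put unit $i$ with $B$ if $E_A$ holds for $f_i$, and with $A$ otherwise. Let $R_1$ count the members of $\mathcal F$ for which $E_A$ holds, and $R_2$ those for which $E_A\cap E_B$ holds. These counts do not depend on the purview. By Lemma~\ref{lem:shift},
$$
\E R_1=\Ot(K),\qquad\E R_2=\Ot(K^2/N).
$$
At most $R_1$ purview units go with $B$. All but at most $R_2$ purview units satisfy
\begin{equation}
\label{eq:benign}
s(M_i)\ge s(M)-|M\setminus M_i|/\sqrt N-4,
\end{equation}
where $s$ is computed from $f_i$.

\textbf{Step 3: case (b).} Here Eq~\eqref{eq:benign} gives $s(M_i)\ge s(M)-5$, so $f_i[M_i]\le e^{O(\sqrt L)}f_i[M]$. Eqs~\eqref{eq:budget} and \eqref{eq:linear} give $\varphi_e(M)\le N^{o(1)}(1+R_2)$. Multiplying by $\mathbf 1\{M\in\mathcal M\}$ and taking expectations proves (b).

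\textbf{Step 4: case (a).} Take a unit satisfying Eq~\eqref{eq:benign}, and write $f_i[M]=N^{-y^2/2}$ with $0\le y\le\sqrt8$. Put $w=v$ if it goes with $A$, and $w=u$ if it goes with $B$. Then $s(M_i)\ge(y-w)\sqrt L-5$, so
$$
f_i[M_i]\le e^{O(\sqrt L)}N^{-(y-w)_+^2/2}.
$$
The function $y^2-(y-w)_+^2$ is nondecreasing. For any $r\ge w$, separating the cases $y\le r$ and $y>r$ gives
$$
f_i[M_i]\le e^{O(\sqrt L)}\,N^{(r^2-(r-w)^2)/2}\bigl(f_i[M]+N^{-r^2/2}\bigr).
$$
Use $r=\sqrt2$ when $w=v$, and $r=1$ when $w=u$. By Eq~\eqref{eq:uv}, $(r^2-(r-w)^2)/2=\beta$ in both cases. Summing over the purview,
$$
\varphi_e(M)\le N^{o(1)}\Bigl(N^\beta\bigl(L+1+R_1N^{-1/2}\bigr)+R_2\Bigr).
$$
Since $\E R_1=\Ot(\sqrt N)$ and $\E R_2=\Ot(1)$, this proves (a).
\end{proof}

\subsection{Small mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $\eta_0=\max\{(K/N)^{1/4},K/\sqrt N\}$ and fix $0<\varepsilon<1/20$. It suffices to prove $\E\,\varphi_e(M)\le N^{2\varepsilon+o(1)}\eta_0$. If $K\ge N^{1/2-2\varepsilon}$, this follows from Theorem~\ref{thm:window}(b). So assume $K\le N^{1/2-2\varepsilon}$, which gives $\eta_0\le N^{-2\varepsilon}$. We first show that
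\begin{equation}
\label{eq:tail}
\Prob\bigl(\varphi_e(M)>N^{2\varepsilon}\eta\bigr)=\Ot\Bigl(\frac K{N\eta^4}\Bigr)\qquad\text{for }\eta_0\le\eta\le N^{-2\varepsilon}.
\end{equation}
Implicit constants may depend on $\varepsilon$. We repeatedly use that a given set of $k$ units lies in $M$ with probability at most $(K/N)^k$.

\textbf{Step 1: weak interactions.} For $f\in\mathcal F$ and $C\subseteq S$, put $y(T)=\min\{|m_C(T)|,\eta\}$ and
$$
Y_k=\sum_{T\subseteq M,\ |T|=k}y(T).
$$
We claim that, with probability at least $1-N^{-2}$,
\begin{equation}
\label{eq:light}
\sum_{k\ge1}kY_k\le N^\varepsilon\eta\qquad\text{for all }f\in\mathcal F\text{ and all }|C|\le30 .
\end{equation}
There are at most $N^{32}$ pairs $(f,C)$, so fix one. By Eq~\eqref{eq:levels} and Cauchy--Schwarz,
$$
\E Y_k\le e^4\bigl(K\sqrt{L/N}\bigr)^k\le e^4N^{-\varepsilon k}.
$$
Let $k_0=\lceil41/\varepsilon\rceil$. Since $\eta\ge N^{-1/4}$, Markov's inequality shows that $\sum_{k>k_0}kY_k\le\eta$ except with probability $N^{-39}$.

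For $k\le k_0$, we bound the moment of order $r=\lceil80/\varepsilon\rceil$. Expand $Y_k^r$ as a sum over tuples $(T_1,\dots,T_r)$. A tuple whose union has $n$ elements is the image, under an injection $\{1,\dots,n\}\to S$, of a tuple of $k$-sets covering $\{1,\dots,n\}$. There are $O(1)$ such patterns.

For one pattern, choose $r'\le\min\{r,n\}$ of its sets that still cover $\{1,\dots,n\}$, and bound the other $r-r'$ factors by $\eta$. An injection is determined by its restrictions to the chosen sets. Cauchy--Schwarz therefore bounds the sum, over injections, of the product of the chosen factors by
$$
N^{n/2}\Bigl(k!\sum_{|T|=k}y(T)^2\Bigr)^{r'/2}=\Ot(N^{n/2}).
$$
The pattern contributes $\Ot\bigl((K/\sqrt N)^n\eta^{r-r'}\bigr)$ to $\E Y_k^r$. This is $\Ot(\eta^r)$, because $K/\sqrt N\le\eta\le1$ and $n\ge r'$. Hence $Y_k\le N^{\varepsilon/2}\eta$ except with probability $\Ot(N^{-40})$. A union bound proves Eq~\eqref{eq:light}.

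\textbf{Step 2: strong interactions.} As in regularity lemmas for Boolean functions (see, for example, \cite{Jones}), we fix influential coordinates until none remain. For each $f\in\mathcal F$, start with $C=\varnothing$. While some nonempty $T\subseteq M\setminus C$ has $|m_C(T)|>\eta$, add the first such $T$, in a fixed order, to $C$. Call the final set the \emph{core} $C_f$.

For a given $C$, Eq~\eqref{eq:levels} allows at most $e^8L^k/\eta^2$ sets $T\subseteq S$ of size $k$ with $|m_C(T)|>\eta$. There are thus at most $(2e^8L/\eta^2)^n$ possible histories ending in a core of size $n$. Each requires its $n$ units to lie in $M$. Hence
$$
\Prob(|C_f|=n)\le\rho^n,\qquad\rho=\frac{2e^8LK}{N\eta^2}\le N^{-1/5}.
$$
With probability at least $1-N^{-2}$, all cores have size at most $30$.

Let $G$ be the set of members of $M$ that lie in no core of size two or more. Then $\E|M\setminus G|\le2N\sum_{n\ge2}n\rho^n=O(N\rho^2)$. By Markov's inequality, $|G|\ge K/2$ except with probability $\Ot(K/(N\eta^4))$.

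\textbf{Step 3: detaching one unit.} Suppose that Eq~\eqref{eq:light} holds, all cores have size at most $30$, and $|G|\ge K/2$. Put $\mu=N^\varepsilon\eta\le\frac12$. For $C=C_f$, no nonempty $T\subseteq M\setminus C$ is affected by the truncation at $\eta$. Eqs~\eqref{eq:expand} and \eqref{eq:light} then give
$$
|f[M]-f[C]|\le\mu f[C],\qquad\sum_{j\in M\setminus C}|f[M]-f[M-j]|\le\mu f[C].
$$
In particular, $f[C]\le2f[M]$. Define
$$
\delta_f(j)=\min\bigl\{|f[M]-f[M-j]|,\ |f[M]-f[\{j\}]|\bigr\}.
$$
If $j\in G\cap C_f$, then $C_f=\{j\}$. It follows that $\sum_{j\in G}\delta_f(j)\le4\mu f[M]$.

For $j\in G$, split $M$ into $\{j\}$ and $M-j$. Give each purview unit to the piece with the larger value of $p_i$. This partition is valid and has $\NN\ge|Z|$. Also $p_i[M_i]\ge p_i[M-j]\ge p_i[M]/2$, so
$$
\pi\log_2\frac{p_i[M]}{p_i[M_i]}\le3\,(p_i[M]-p_i[M_i])_+\le18\,\delta_{f_i}(j).
$$
By Eq~\eqref{eq:test}, $\varphi_e(M,Z)\le18K\sum_{i\in Z}\delta_{f_i}(j)$. Averaging over $j\in G$ and using Eq~\eqref{eq:budget} gives $\varphi_e(M,Z)\le144L\mu\le N^{2\varepsilon}\eta$. This proves Eq~\eqref{eq:tail}.

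\textbf{Step 4: integration.} Since $K/N\le\eta_0^4$, integrating Eq~\eqref{eq:tail} gives
$$
\E\min\{\varphi_e(M),1\}=\Ot(N^{2\varepsilon}\eta_0).
$$
At $\eta=N^{-2\varepsilon}$, the same equation gives $\Prob(\varphi_e(M)>1)=\Ot(N^{8\varepsilon}\eta_0^4)=\Ot(N^{2\varepsilon}\eta_0)$. Apply Theorem~\ref{thm:window}(b) to the family of mechanisms with $\varphi_e(M)>1$. As $K^2/N\le\eta_0$, they contribute at most $N^{2\varepsilon+o(1)}\eta_0$ to the mean.
\end{proof}

\subsection{Constructions}

\begin{proof}[Proof of Lemma~\ref{lem:driver}]
(a) Over the purview $\{h_1\}$, only the state $1$ is a possible cause, so it is maximal and has selectivity $1$. Every valid partition separates some mechanism unit from $h_1$, and each such unit adds $1$ to the loss. Hence $\varphi_c(M)\ge1$.

If $k\ge1$, the purview $\{h_1,h_2\}$ similarly has maximal state $(1,1)$ and selectivity $1$. The loss is the number of mechanism units separated from $h_1$, plus the number of marked ones separated from $h_2$. A partition that keeps the drivers together has $\ell/\NN\ge\frac12$.

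Now put one marked unit with $h_2$, and the rest of $M$ with $h_1$. This partition is valid and has $\ell/\NN=k/|M|<\frac12$. Every MIP therefore separates the drivers. Each marked unit is then separated from at least one of them, so $\ell\ge k$.

(b) For $A\subseteq M$, we have $p_{i,0}[A]=1-q_i[A]/4$. The all-zeros state is thus strictly the most probable, and its selectivity is at least $1-\frac14\sum_iq_i[M]\ge\frac12$.

Changing the state of $M$ can only lower each unit's probability of $0$ and raise its probability of $1$. Comparing factor by factor, the all-zeros state minimizes $\bar\pi/\pi$ among states of positive probability. For this state $\bar\pi/\pi<1$, because the functions are not all constant. It is therefore the unique maximal state.

Every term of $\cost(\theta)$ is nonnegative. The derivative of $-\log_2(1-q/4)$ lies in $[\frac13,\frac12]$ for $0\le q\le1$, which gives the bounds on $\ell$.
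\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
The partition with parts $(X_1,Y_1\cup Y_3)$ and $(X_2,Y_2)$ is valid whichever side is the mechanism. It cuts $d|Y_3|$ edges and has $\NN\ge|X||Y|/6$. Its normalized loss is at most $0.018\,wd/|X|$.

Suppose a valid partition $\theta$ has $\cut(\theta)<d|Y_3|/4$. Some output in $Y_3$ has fewer than $d/4$ cut edges. Its part, which we call the main part, contains more than $3d/4$ members of each of $H_1$ and $H_2$. Let $a$ inputs and $y$ outputs lie outside the main part.

Each outside output has at least $3d/4$ cut edges, so $y\le4\cut(\theta)/(3d)$. Each edge at an outside input is either cut or ends at an outside output. Outputs have degree at most $2d$, so $ad/6\le\cut(\theta)+2dy$, which gives $a\le22\cut(\theta)/d$. Therefore
$$
1\le\NN(\theta)\le a|Y|+y|X|\le46\,|X|\cut(\theta)/d .
$$
The normalized loss of $\theta$ is at least $wd/(46|X|)>0.018\,wd/|X|$, so $\theta$ is not a MIP.
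\end{proof}

Parts (a)--(d) of Theorem~\ref{thm:lower} use the system \eqref{eq:driven} and mechanisms that avoid the drivers. These make up a fraction $(N-K)(N-K-1)/(N(N-1))$ of the mechanisms of order $K$. All of them have $\varphi_c\ge1$. When $K\to\infty$, Chebyshev's inequality shows that all but a fraction $o(1)$ of them have between $K/4$ and $2K/5$ marked units, and so $\varphi_c\ge K/4$. In these four parts it therefore remains to bound $\varphi_e$, which we do through Lemma~\ref{lem:driver}(b).

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $n$ be the least odd integer with $n\ge3\sqrt{N/K}$. Form $J=\lfloor(N-2)/n\rfloor$ disjoint blocks of $n$ non-driver units. Call $J_0=\lceil J/K\rceil$ of them \emph{hub blocks}, and note that $J/K\to\infty$. For a block $P$, let $I_P(x)$ indicate that most units of $P$ are zero.

A \emph{reader} of two blocks $P,Q$ is a unit with $q=I_PI_Q/K$. Provide one reader for each pair consisting of a hub block and a non-hub block. Provide $K$ readers for each pair of hub blocks. This takes at most $J_0J+KJ_0^2/2\le4J^2/K\le4N/9$ units.

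Call $M$ good if its units lie in $K$ distinct blocks, exactly two of which are hub blocks. The units lie in distinct blocks with probability at least $(1-(K+1)n/N)^K$. This is bounded away from zero, since $K^2n/N=O(1)$ for $K\le N^{1/3}$. Given this event, the number of hub blocks is hypergeometric, with $K$ draws and success fraction $(1+o(1))/K$. It equals two with probability bounded away from zero. So a constant fraction of the mechanisms are good.

Fix a good $M$, and let $j_1,j_2$ be its members in hub blocks. Split its other $K-2$ members as evenly as possible into two groups. For $g=1,2$, let $H_g=\{j_g\}$, and let $X_g$ consist of $j_g$ and group $g$. Let $Y_g$ contain, for each member of group $g$, the reader of its block and the block of $j_g$. Let $Y_3$ consist of $\max\{1,\lfloor(K-2)/1000\rfloor\}$ readers of the two hub blocks. The purview $Z=Y_1\cup Y_2\cup Y_3$ has at most $2K$ units, so Lemma~\ref{lem:driver}(b) applies.

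Join each unit of $Z$ to the two members of $M$ that it reads. We have $I_P[\varnothing]=\frac12$ and $I_P[\{j\}]=\frac12-\nu$ for $j\in P$, where
$$
\nu=2^{-n}\binom{n-1}{(n-1)/2}=\Theta(n^{-1/2}).
$$
Cutting the first edge of a reader adds $\nu(\frac12-\nu)/K$ to the cost, and cutting the second adds $\nu/(2K)$. Hence
$$
\frac{\nu}{9K}\cut(\theta)\le\ell(\theta)\le\frac{\nu}{4K}\cut(\theta).
$$
If $K\ge1002$, Lemma~\ref{lem:hubs} with $d=1$ shows that every MIP cuts $\Omega(K)$ edges. If $K<1002$, the same conclusion holds because the graph is connected, so every valid partition cuts an edge. Thus $\varphi_e(M)=\Omega(\nu)=\Omega((K/N)^{1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\Sigma$ be the sum of $\sigma_j$ over the $n=N-2$ non-driver units, and let $\alpha=1/(4\max\{K,\sqrt N\})$. The purview is a single unit with
$$
q=\tfrac12\bigl(1+\cos(\tfrac14+\alpha\Sigma)\bigr).
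$$
If $k$ of the signs are fixed and have sum $y$, the conditional mean of $q$ is $\frac12\bigl(1+\cos(\frac14+\alpha y)\cos^{n-k}\alpha\bigr)$. This is decreasing in $y\in[-K,K]$, so Lemma~\ref{lem:driver}(b) applies.

Given $k$ units equal to one, the probability of the effect $0$ is $H(k)/8$, where
$$
H(k)=7-V\cos\psi,\qquad\psi=\tfrac14+\alpha k,\qquad V=e^{-\kappa(n-k)},\qquad\kappa=-\ln\cos\alpha\le\alpha^2 .
$$
For real $k\in[0,K]$, we have $\psi\in[\frac14,\frac12]$ and $V\in[e^{-1/16},1]$. Differentiating in $k$,
$$
H'=V(\alpha\sin\psi-\kappa\cos\psi)=\Theta(\alpha),\qquad
H''=\kappa H'+V(\alpha^2\cos\psi+\alpha\kappa\sin\psi)\ge V\alpha^2\cos\psi .
$$
Since $H\ge6$ and $0<H'\le V\alpha$, we get $HH''>(H')^2$. So $\log_2H$ is strictly convex, with slope $\Theta(\alpha)$.

A valid partition leaves the purview unit with $k<K$ mechanism units. Its normalized loss is the slope of the chord of $\log_2H$ over $[k,K]$, which is smallest exactly at $k=0$. Every MIP therefore has loss $\Theta(\alpha K)=\Theta(\min\{1,K/\sqrt N\})$.
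\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\beta=\beta(\tau)$, and take $u,v$ from Eq~\eqref{eq:uv}. Thus $0<v\le u<1$ and $u+v=\tau$. Put $\omega=K/\tau$ and $n=\lfloor\omega^2/L\rfloor\ge N$. Let $\Sigma$ be the sum of $\sigma_j$ over the non-driver units and of $n-(N-2)$ further independent fair signs. Each function $q$ below is averaged over these extra signs.

For $r\in\{1,\sqrt2\}$, let $Q_r(y)$ be the probability that $\Sigma\le K-r\omega$, given that $K-y\omega$ specified non-driver units are one. This is the probability that a sum of $(1-o(1))n$ fair signs is at most $-(r-y)\omega$. Hoeffding's inequality and the normal approximation to binomial tails at $O(\sqrt{\ln n})$ standard deviations \cite[Ch.~VII]{Feller} give
\begin{equation}
\label{eq:Q}
Q_r(0)\le N^{-r^2/2},\qquad Q_r(y)=N^{-(r-y)_+^2/2+o(1)}\quad\text{uniformly for }0\le y\le\tau .
\end{equation}

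\textbf{The system.} Divide the non-driver units into $R=\lfloor N/L^3\rfloor$ groups of size two and $N-2-2R$ groups of size one. Each group has one \emph{relay} unit. Its function is $q=1$ if all units of the group are zero, and $q=L^{-1}\mathbf 1\{\Sigma\le K-\omega\}$ otherwise. The relays take up $N-2-R$ non-driver units. The remaining $R$ are \emph{counters}, with $q=\mathbf 1\{\Sigma\le K-\sqrt2\,\omega\}$.

A random $M$ contains both members of some group with probability at most $R(K/N)^2\le1/L$. Fix an $M$ that does not, and that avoids the drivers. Let $Z$ consist of the $K$ relays of its members and all the counters. All the functions are nonincreasing, and Eq~\eqref{eq:Q} gives
$$
\sum_{i\in Z}q_i[M]\le\frac K{L\sqrt N}+\frac RN\le2 .
$$
So Lemma~\ref{lem:driver}(b) applies. Note that $K=N^{1/2+o(1)}$ and $|Z|=N^{1-o(1)}$.

\textbf{A reference partition.} Split $M$ into pieces of sizes $u\omega+O(1)$ and $v\omega+O(1)$. Put each relay with its member of $M$, and put all counters with the first piece. By Eqs~\eqref{eq:uv} and \eqref{eq:Q}, the cost is at most
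$$
R\,N^{-(\sqrt2-v)^2/2+o(1)}+K\,N^{-(1-u)^2/2+o(1)}=N^{\beta+o(1)} .
$$
This partition severs $\Omega(K|Z|)$ connections. Its normalized loss is at most $N^{\beta+o(1)}/(K|Z|)$.

\textbf{Partitions with a very large part.} Fix $0<\varepsilon<\min\{v,1-u\}$, and put $u'=u+\varepsilon$ and $\beta'=u'-u'^2/2>\beta$. Suppose a valid partition has a main part that misses fewer than $(v-\varepsilon)\omega$ members of $M$. Every other part then misses at least $u'\omega$ members.

Call a relay disturbed if it or its member of $M$ lies outside the main part. If the two are separated, the relay adds at least $\frac14-o(1)$ to the cost. If they are together outside the main part, it adds at least $N^{-(1-u')^2/2-o(1)}=N^{\beta'-1/2-o(1)}$. A counter outside the main part adds at least $N^{-(\sqrt2-u')^2/2-o(1)}\ge N^{\beta'-1-o(1)}$.

With $a$ disturbed relays and $b$ outside counters, we obtain
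$$
\cost(\theta)\ge N^{\beta'-o(1)}\Bigl(\frac aK+\frac b{|Z|}\Bigr),\qquad
\NN(\theta)\le a|Z|+(a+b)K\le2K|Z|\Bigl(\frac aK+\frac b{|Z|}\Bigr).
$$
The normalized loss is at least $N^{\beta'-o(1)}/(K|Z|)$, so this partition is not a MIP.

Consequently, every part of a MIP misses at least $(v-\varepsilon)\omega$ members of $M$. The counters alone then give a cost of at least
$$
N^{1-(\sqrt2-v+\varepsilon)^2/2-o(1)}\ge N^{\beta-2\varepsilon-o(1)} .
$$
The system does not depend on $\varepsilon$, and $\varepsilon$ can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Let $\Sigma$ be the sum of $\sigma_j$ over the non-driver units, and put $\gamma=1/20$. For each non-driver unit $j$, let $q_j=1$ if $x_j=0$. Otherwise let
$$
q_j=\gamma\,\mathbf 1\{\Sigma\le7K/8\}+(1-\gamma)\,\mathbf 1\{\Sigma\le3K/8\}.
$$
Take $Z=M$, and let $j\in M$ and $A\subseteq M$. If $j\notin A$, then $q_j[A]\ge\frac12$. Given that the units of $A$ are one, Hoeffding's inequality shows that $\Sigma$ lies within $K/9$ of $|A|$, except with probability $2e^{-L^2/162}=o(1/N)$. So for $j\in A$:
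\begin{itemize}
\item $q_j[A]=o(1/N)$ if $A=M$;
\item $q_j[A]\le\gamma+o(1)$ if $|A|\ge\lfloor K/2\rfloor$;
\item $q_j[A]\ge\gamma-o(1)$ if $|A|\le3K/4$;
\item $q_j[A]\ge1-o(1)$ if $|A|\le K/4$.
\end{itemize}
Lemma~\ref{lem:driver}(b) applies, and the selectivity is $1-o(1)$.

Split $M$ into halves, keeping each purview unit $j$ with mechanism unit $j$. This partition has cost at most $(\gamma+o(1))K$ and $\NN=(\frac12-o(1))K^2$. Its normalized loss is at most $(\gamma+o(1))/K$.

Suppose a valid partition has a part with more than $3K/4$ mechanism units. Let $a$ count the indices $j$ for which mechanism unit $j$ or purview unit $j$ lies outside that part. Each such index adds at least $\frac12-o(1)$ to the cost, and $\NN\le2aK$. The normalized loss is at least $(\frac1{12}-o(1))/K$, so this is not a MIP.

Every part of a MIP therefore has at most $3K/4$ mechanism units. Its cost is at least $(\gamma-o(1))K$, and $\varphi_e(M,M)=\Omega(K)$.
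\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(e)]
This system has no drivers. Put $r=N-K$, $d=\lfloor N/(100(r+1))\rfloor\ge L^2$ and $b=\lfloor N/2000\rfloor$. Split $S$ into halves $S_1,S_2$, and choose $H_g\subseteq S_g$ of size $d$. Let $b$ units, the \emph{links}, compute the AND of $H_1\cup H_2$. Split the other units evenly into two groups. A unit $i$ in group $g$ computes the AND of $H_g\cup\Gamma_i$, where the $\Gamma_i$ are independent uniformly random $d$-subsets of $S_g$.

At least a fraction $1-2dr/N\ge0.98$ of the mechanisms contain $H_1\cup H_2$. Fix one such $M$. It contains at least $N/3$ units of each group. For a unit $i$ in group $g$ and any $j\in S_g$, the inequality $dr\le N/100$ gives
$$
\Prob(\Gamma_i\subseteq M)\ge0.9,\qquad\Prob(j\in\Gamma_i\text{ and }\Gamma_i-j\subseteq M)\ge d/N .
$$
Let $Y$ be the set of units in $M$ all of whose inputs lie in $M$. Since $d\ge L^2$, Chernoff's inequality and a union bound show that, with probability $1-o(1)$:
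\begin{itemize}
\item $Y$ contains at least $N/4$ units of each group;
\item every $j\in S$ is an input of at least $d/6$ units of $M$ whose other inputs all lie in $M$.
\end{itemize}
By averaging, some choice of the $\Gamma_i$ makes at least half of the mechanisms contain $H_1\cup H_2$ and have both properties. For each of these, $Y$ contains between $b-r$ and $b$ links.

Take the effect purview $Y$ and the cause purview $S$. In both cases only the all-ones state has positive selectivity, so it is maximal and has selectivity $1$. Marginalizing an input of an AND gate halves its probability of being one. Hence $\ell(\theta)=\cut(\theta)$ in the wiring graph.

Lemma~\ref{lem:hubs} applies on the effect side with inputs $M$ and outputs $Y$. It applies on the cause side with inputs $S$ and outputs $M$. It gives $\varphi(M)\ge d(b-r)/4=\Omega(N^2/(r+1))$.
\end{proof}

\subsection{The main theorem and the comparison}

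\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:small} in the first two ranges, Theorem~\ref{thm:window}(a) in the third, and Theorem~\ref{thm:large} in the fourth.

For the lower bound, Theorem~\ref{thm:lower}(a) and (b) cover $K\le\sqrt N$. Parts (d) and (e) cover $K\ge L\sqrt N$, losing a factor of at most $O(L^9)$.

For $\sqrt N<K<L\sqrt N$, put $t=K/\sqrt{NL}$. Then $\Psi=N^{\beta(\min\{t,\sqrt2\})+o(1)}$. Given $\varepsilon>0$, choose finitely many points $\tau\in(0,\sqrt2)$ that divide $[0,\sqrt2]$ into intervals on which $\beta$ varies by at most $\varepsilon$. Apply part (c) with the largest chosen $\tau\le t$, or part (b) if there is none. This gives $\bar\varphi(N,K)\ge N^{-\varepsilon-o(1)}\Psi(N,K)$ uniformly in this range.

For $K=1$, Theorem~\ref{thm:large} gives the upper bound $2$. A system in which every unit copies itself attains $1$.
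\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:certain}]
We start from an observation in \cite{ZT}. All mechanisms of order $K$ containing $i$ specify the same value $z_i$, namely the value that follows the current state with certainty. So $p_i(x)=1$ whenever $x_i=1$ and $x$ has at least $K$ ones.

Split $M$ into halves, keeping each purview unit with the corresponding mechanism unit. If $i$ lies in a half $A$ of size $a\ge\lfloor K/2\rfloor$, Hoeffding's inequality gives
$$
1-p_i[A]\le\Prob\bigl(\mathrm{Bin}(N-a,\tfrac12)\le K-a-1\bigr)\le e^{-N/32},
$$
because the mean exceeds $K-a-1$ by at least $N/2-3K/4\ge N/8$. The loss is therefore $O(Ke^{-N/32})$. Since $\NN\ge K^2/3$, Eq~\eqref{eq:test} completes the proof.
\end{proof}

\end{document}
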